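# Continuously Differentiable Pseudoconvex Functions Are Convex up to a Change of Variables and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let f be a pseudoconvex function of class Cᵏ, 1 ≤ k ≤ ∞, on an open convex subset of Rⁿ. We prove that a Cᵏ change of variables and a smooth increasing change of scale turn f into a C^∞ convex function on the open unit ball. The derivative of the change of scale may vanish at the minimum value. No assumption is made about the level sets or the minimizers. For C² functions on compact convex sets, one rational map, centered at a minimizer and arbitrarily close to the identity, serves as the change of variables for all functions. For analytic functions on such sets the change of scale is explicit as well. A polynomial in two variables shows that, with C² transformations, neither change can be omitted.

## 1. Introduction

There are two classical ways of carrying the theory of convex programming beyond convex functions. One weakens the defining inequality and keeps what is needed for optimization. The other looks for transformations under which a given function becomes convex. In this work we show that, for continuously differentiable pseudoconvex functions, the first approach is contained in the second.

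**Definition 1** [20]. A differentiable function f on an open convex set C ⊂ Rⁿ is *pseudoconvex* (pcx) if, for x, x′ ∈ C,

$$f(x')<f(x)\ \Longrightarrow\ (x'-x)^T\nabla f(x)<0. \tag{1.1}$$

Such a function is quasiconvex, and its stationary points are global minimizers.

De Finetti [10] and Fenchel [11] asked when an increasing transformation G of the values makes a quasiconvex function convex. Avriel and Schaible [2] studied this question for C² functions by means of the extended Hessian

$$\nabla^2 f(x)+r(x)\nabla f(x)\nabla f(x)^T .$$

Let T be the family of functions made convex by some G ∈ C² with G′ > 0. Let H_c be the family with a positive semidefinite extended Hessian for some continuous r, and let P be the family of pcx functions. Avriel and Schaible showed that T ⊂ H_c ⊂ P and that both inclusions are strict, although the three families agree for quadratic functions. Exact criteria for the existence of G were later given in [7, 17, 23].

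Transformations of the variables as well as the values were considered in [1, 5, 15, 22]. General existence results have needed further hypotheses. Boumal, Criscitiello and Rebjock [6] transform a smooth function into a convex quadratic if it is coercive with a single, nondegenerate, stationary point. They do the same if it satisfies the global Polyak–Łojasiewicz inequality and its set of minimizers is diffeomorphic to a Euclidean space. For proper functions with one degenerate stationary point, the normal forms of [13, 18] use homeomorphisms that need not be diffeomorphisms at that point. Wang and Ye [24] show that a smooth function without stationary points is convex with respect to some connection, but that connection need not come from a coordinate system.

**Definition 2.** Let f* = inf f ≥ −∞. A *rescaling* for f is a nondecreasing C^∞ function G: R → R with G′(t) > 0 for t > f*.

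A rescaling is strictly increasing on the range of f. Let B denote the open unit ball of Rⁿ. Our main result (Proposition 9) is the following.

> *If f is pseudoconvex and of class Cᵏ on C, 1 ≤ k ≤ ∞, then there are a Cᵏ diffeomorphism Φ: B → C and a rescaling G such that G∘f∘Φ is convex and of class C^∞.*

The level sets may be unbounded or reach the boundary of C. The minimum may be degenerate, nonunique or unattained. To our knowledge the result is new even locally, near a degenerate minimum. It is a structural result and not an algorithm, since the construction uses a minimizer or a minimizing sequence.

In Section 2 we treat compact convex sets by means of extended Hessians. Sections 3 and 4 prove the global result for functions with and without a minimum. Section 5 is devoted to analytic functions and polynomials.

## 2. Convexification in terms of extended Hessians

Throughout, C is a nonempty open convex subset of Rⁿ, and "smooth" means C^∞. The closure of B is B̄ and its boundary is S. If 0 ∈ C, then γ_C denotes the gauge of C. It is finite, convex and nonnegative, and C = {γ_C < 1}.

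**Definition 3.** A function h is *curved* at y if it is C² near y, ∇h(y) ≠ 0, and vᵀ∇²h(y)v > 0 for all v ≠ 0 with vᵀ∇h(y) = 0.

A pcx function satisfies only the weak form of this inequality. Indeed, if vᵀ∇f(x) = 0, then (1.1) gives f(x + sv) ≥ f(x) for small |s|. Hence, if f is C² near x,

$$v^T\nabla f(x)=0\ \Longrightarrow\ v^T\nabla^2f(x)v\ge 0. \tag{2.1}$$

It is a familiar idea to *approximate* convex level sets by better ones, see [16]. Our starting point is that the missing curvature can be produced by an exact change of variables, on all levels above f(0) at once.

**Proposition 1.** *Let f be pcx on C, with 0 ∈ C. Let λ be smooth near y, and suppose that λ(y) > 0, that ∇²λ(y) is negative definite, and that*

$$d(y)=\lambda(y)-y^T\nabla\lambda(y)>0 .$$

*Put Ψ(z) = z/λ(z) and h = f∘Ψ. Suppose that x = Ψ(y) ∈ C, that f(x) > f(0), and that f is C² near x. Then κ = xᵀ∇f(x) is positive,*

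$$y^T\nabla h(y)=\kappa\, d(y)/\lambda(y)>0, \tag{2.2}$$

*and, whenever vᵀ∇h(y) = 0,*

$$v^T\nabla^2h(y)v\ \ge\ -\frac{\kappa}{\lambda(y)}\,v^T\nabla^2\lambda(y)v. \tag{2.3}$$

*In particular, h is curved at y.*

*Proof.* Taking x′ = 0 in (1.1) gives κ > 0. For a vector v, put x(s) = Ψ(y + sv) and l(s) = λ(y + sv). Differentiating l(s)x(s) = y + sv twice, we obtain at s = 0

$$\dot l\,x+l\,\dot x=v,\qquad \ddot l\,x+2\dot l\,\dot x+l\,\ddot x=0 .$$

For v = y the first equation gives ẋ = (d/λ)x, which proves (2.2). If vᵀ∇h(y) = ẋᵀ∇f(x) = 0, the second equation gives

$$v^T\nabla^2h\,v=\dot x^T\nabla^2f\,\dot x+\ddot x^T\nabla f=\dot x^T\nabla^2f\,\dot x-\kappa\,\ddot l/l .$$

Now (2.3) follows from (2.1). □

We shall also use the identities

$$\det D\Psi=\frac{d}{\lambda^{n+1}},\qquad \frac{\partial}{\partial s}\,\frac{s}{\lambda(s\theta)}=\frac{d(s\theta)}{\lambda(s\theta)^2}\quad(\theta\in S), \tag{2.4}$$

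and the fact that d(y) ≥ λ(0) when λ is concave on the segment [0, y].

The next step is the classical argument of Finsler and Debreu [9], with a cutoff.

**Proposition 2.** *Let h be continuous near a compact convex set K, and let a ∈ R. Suppose that h is curved at every point of K where h ≥ a. Then there is a smooth G, with G = 0 on (−∞, a] and G′ > 0 on (a, ∞), such that the Hessian of G∘h is positive semidefinite on K and positive definite at the points of K where h > a.*

*Proof.* Consider the compact set of pairs (y, v) with y ∈ K, h(y) ≥ a, ‖v‖ = 1 and vᵀ∇²h(y)v ≤ 0. On this set (vᵀ∇h(y))² is bounded away from zero. Hence, for some constant r, the matrix ∇²h + r∇h∇hᵀ is positive definite on K ∩ {h ≥ a}.

Let G = 0 on (−∞, a] and G′(t) = exp(rt − 1/(t − a)) for t > a. Then G is smooth and G″/G′ > r on (a, ∞). Where h > a we have

$$\nabla^2(G\circ h)=G'(h)\Big[\nabla^2h+\frac{G''(h)}{G'(h)}\nabla h\nabla h^T\Big].$$

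At the remaining points of K the function G∘h is C² and its Hessian vanishes. □

For ε > 0, the map

$$\Phi_\varepsilon(y)=\frac{y}{1-\varepsilon\|y\|^2}$$

is a diffeomorphism of the ball {‖y‖² < 1/ε} onto Rⁿ. As ε → 0 it tends to the identity, with all derivatives, on bounded sets.

**Proposition 3.** *Let f be pcx and C² on C, and let X ⊂ C be compact and convex. Normalize by translations so that the minimum of f over X is attained at 0 and equals 0. Then, for every ε > 0, the set Y = Φ_ε⁻¹(X) is compact and convex. Moreover, there is a smooth G, with G = 0 on (−∞, 0] and G′ > 0 on (0, ∞), such that G∘f∘Φ_ε is convex on Y.*

*Proof.* The set X is an intersection of halfspaces aᵀx ≤ b with b ≥ 0. Within the domain of Φ_ε, the preimage of such a halfspace is given by aᵀy + bε‖y‖² ≤ b, and so is convex. Hence the compact set Y is convex.

By Proposition 1, h = f∘Φ_ε is curved wherever it is positive. Apply Proposition 2 on Y with a = 1/j to obtain G_j, j = 1, 2, …. Choose ε_j > 0 so small that ε_jG_j and its first j derivatives are bounded by 2⁻ʲ on [−j, j]. Then G = Σ ε_jG_j has the required properties. □

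Thus a program with a C² pcx objective and a compact convex feasible set is equivalent to a convex program. The change of variables depends on the problem only through the position of an optimal point.

## 3. Convexification of functions with a minimum

On the whole of C there are two further difficulties. The function may be only C¹. Also, its level sets may be noncompact, so that no bound on r is available along a level set. We deal with these in turn.

If f is pcx and min f = f(0) = 0, then along each ray from the origin f vanishes on an initial piece and has positive derivative afterwards. This follows from (1.1) and the convexity of the set of minimizers.

The following proof adapts the usual smoothing and patching of strongly convex functions (compare [12]). Here the approximation error is absorbed by a diffeomorphism.

**Proposition 4.** *Let f be pcx and Cᵏ on C, 1 ≤ k < ∞, with min f = f(0) = 0. There are an open convex set C₁ containing 0 and a Cᵏ diffeomorphism Θ: C₁ → C, with Θ(0) = 0, such that f∘Θ is pcx and is smooth where it is positive.*

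*Proof.* We may suppose that f is not constant. Let Ω be the set of pairs (u, t), with u ≠ 0 and t > 0, for which u/γ ∈ C and f(u/γ) = t for some γ > 0. This γ = γ(u, t) is unique. By the implicit function theorem, Ω is open, γ is Cᵏ and ∂_tγ < 0. For fixed t, the function γ(·, t) is a restriction of the gauge of the convex set {f ≤ t}. Put

$$q(u,t)=\gamma(u,t)^2+\|u\|^2 .$$

Then q is positively homogeneous of degree 2 in u, ∂_tq < 0, and q − ‖u‖² is a restriction of a convex function of u.

Let Ψ₀(y) = y(1 − ‖y‖²)^(−1/2), a smooth diffeomorphism of B onto Rⁿ. The set

$$C_1=\Psi_0^{-1}(C)=\{y:\gamma_C(y)^2+\|y\|^2<1\}$$

is convex. Put h = f∘Ψ₀ and W = {y ∈ C₁ : h(y) > 0}. Then q(y, h(y)) = 1 on W. The map y ↦ (y/‖y‖, h(y)) is a homeomorphism of W onto Ω₁ = Ω ∩ (S × R), with inverse (θ, t) ↦ θ q(θ, t)^(−1/2).

We first smooth q. Take a locally finite smooth partition of unity χ₁, χ₂, … on Ω₁ with compact supports. Extend each χ_i to be homogeneous of degree 0 in u. Near the support of χ_i define

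$$q_i(u,t)=\int q(Au,t+\tau)\,\rho_i(A,\tau)\,dA\,d\tau ,$$

where A ranges over n × n matrices and ρ_i is a smooth probability density supported close to (I, 0).

The function q_i is smooth. Indeed, near u₀ ≠ 0 write u = J(u)u₀, with J(u) an invertible matrix depending smoothly on u. Taking AJ(u) and t + τ as the variables of integration moves the dependence on (u, t) into a smooth density.

Furthermore, q_i is homogeneous of degree 2 in u. If the support of ρ_i is small enough, then ∇²_u q_i ⪰ 2∫AᵀA ρ_i ⪰ I. As this support shrinks, q_i → q in Cᵏ on compact sets.

Set q̃ = Σχ_i q_i = q + Σχ_i(q_i − q). Since Σχ_i = 1, differentiation in u gives

$$\nabla^2\tilde q=\sum\chi_i\nabla^2q_i+\sum\Big[\nabla\chi_i\nabla(q_i-q)^T+\nabla(q_i-q)\nabla\chi_i^T+(q_i-q)\nabla^2\chi_i\Big].$$

The second sum involves no second derivatives of q. Also, the function

$$e_i(y)=[\chi_i(q_i-q)](y,h(y))$$

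is Cᵏ with compact support in W. We extend it by zero to Rⁿ. Given δ > 0, we can therefore choose each ρ_i so that:

- the i-th bracket above has norm at most 2⁻ⁱ⁻¹ on Ω₁;
- |∂_t[χ_i(q_i − q)]| ≤ 2⁻ⁱ⁻¹|∂_tq| on Ω₁;
- the Cᵏ norm of e_i is at most 2⁻ⁱδ.

By homogeneity, ∇²_u q̃ ⪰ I/2 and ∂_t q̃ < 0 throughout Ω. The function e = Σe_i is Cᵏ on Rⁿ and vanishes outside W. On W we have q̃(y, h(y)) = 1 + e(y).

Now put R(y) = y(1 + e(y))^(−1/2). Since W is bounded, ‖DR − I‖ ≤ 1/2 everywhere when δ is small. Thus R is a Cᵏ diffeomorphism of Rⁿ. It fixes every point outside W, so it maps W onto W and C₁ onto C₁.

Let Θ = Ψ₀∘R⁻¹ and h̃ = f∘Θ. By homogeneity,

$$\tilde q(z,\tilde h(z))=1\qquad(z\in W).$$

The implicit function theorem shows that h̃ is smooth on W = {h̃ > 0}. If v ≠ 0 and vᵀ∇h̃(z) = 0, two differentiations give

$$v^T\nabla^2\tilde h\,v=-\,v^T\nabla_u^2\tilde q\,v\,/\,\partial_t\tilde q>0. \tag{3.1}$$

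It remains to check that h̃ is pcx. Suppose that h̃(b) < h̃(a) and (b − a)ᵀ∇h̃(a) ≥ 0. The function s ↦ h̃(a + s(b − a)) attains a positive maximum over [0, 1] at some s₀ < 1. Its derivative vanishes there, also when s₀ = 0. By (3.1) its second derivative there is positive, which contradicts maximality. □

For the second difficulty we shall construct a convex function with the same limits along rays as the given one, and then match the two functions ray by ray. We need to prescribe boundary values. The construction uses smoothed maxima of affine functions, as in [3]; a related extension theorem for halfspaces is in [4].

Let B_j be the closed ball of radius j/(j + 1) about the origin.

**Proposition 5.** *Let K ⊂ B̄ be compact, and let b: S → [0, ∞] be lower semicontinuous and vanish on K ∩ S. There are smooth convex functions w_j: Rⁿ → [0, ∞), with w_j = 0 near K ∪ B_j, such that Σw_j = b on S. The sum w = Σw_j is smooth and convex on B, vanishes near each point of K ∩ B, and satisfies*

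$$\lim_{s\uparrow1}w(a+s(\theta-a))=b(\theta)\qquad(a\in K,\ \theta\in S,\ \theta\ne a). \tag{3.2}$$

*If b is finite and continuous, the series can be chosen to converge uniformly on B̄.*

*Proof.* Choose continuous functions b_j ≥ 0 on S increasing to b. We construct the w_j inductively so that

$$b_j-2^{-j}\le w_1+\dots+w_j\le b_j\quad\text{on }S .$$

Put δ = 2⁻ʲ and v = b_j − (w₁ + … + w_{j−1}). This function is continuous and nonnegative on S and vanishes on K ∩ S. We need v − δ ≤ w_j ≤ v on S.

If Z = {θ ∈ S : v(θ) ≥ δ} is empty, take w_j = 0. Otherwise, for p ∈ Z let

$$\ell_p(y)=v(p)-\delta/2-A_p(1-p^Ty).$$

The function 1 − pᵀy is positive on B̄ except at p, and p ∉ K ∪ B_j. So for large A_p we have ℓ_p ≤ v − δ/4 on S and ℓ_p ≤ −δ/4 on K ∪ B_j. By compactness, the maximum of finitely many ℓ_p exceeds v − 3δ/4 on Z. Mollify this maximum to obtain a smooth convex function ℓ within δ/8 of it.

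Let φ be smooth, convex and nondecreasing, with φ = 0 on (−∞, 0] and t − δ/8 ≤ φ(t) ≤ max(t, 0). Then w_j = φ∘ℓ vanishes near K ∪ B_j. It satisfies 0 ≤ w_j ≤ v on S and w_j ≥ v − δ on Z. Outside Z the last inequality is automatic. This completes the induction.

The series is locally finite in B. Each w_j is convex, nonnegative and zero at a ∈ K, so it is nondecreasing along segments issuing from a. Hence (3.2) follows by monotone convergence.

If b is finite and continuous, take b_j = b. Then w_j ≤ 2¹⁻ʲ on S for j ≥ 2, and by convexity the same bound holds on B̄. □

**Proposition 6.** *Let f be pcx and Cᵏ on C, 1 ≤ k ≤ ∞, and suppose that f attains its minimum. There are a Cᵏ diffeomorphism Φ: B → C and a rescaling G such that G∘f∘Φ is smooth and convex, with positive definite Hessian outside its set of minimizers.*

*Proof.* We may assume that min f = f(0) = 0. By Proposition 4 we may also assume that f is smooth where it is positive. Under this assumption we construct a smooth Φ.

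*Step 1: passage to the ball.* Let A be the maximum of γ_C on S. Apply Proposition 5 with K = {0} and b = A − γ_C, and put

$$\lambda(y)=A+1-\|y\|^2-\sum_i w_i(y).$$

This function is continuous and concave on B̄. It is smooth on B, with negative definite Hessian. It equals γ_C ≥ 0 on S, and λ(0) > 0. Hence λ > 0 and d > 0 on B.

By (2.4), Ψ(y) = y/λ(y) is a local diffeomorphism. It maps each radius {sθ : 0 ≤ s < 1} bijectively onto {sθ : 0 ≤ s < 1/γ_C(θ)}, where 1/0 = ∞. So Ψ is a smooth diffeomorphism of B onto C. Put

$$h=f\circ\Psi,\qquad N=\{y\in B:h(y)=0\}.$$

*Step 2: minorants defined on the closed ball.* Choose a smooth η_j ≥ 0 that vanishes on B_j and is positive on S. After multiplying η_j by a small positive constant, the function

$$\lambda_j(y)=A+1-\|y\|^2-\sum_{i\le j}w_i(y)+\eta_j(y)$$

has negative definite Hessian on B̄. It is smooth on Rⁿ, and

$$\lambda_j\ge\lambda\ \text{ on }\bar B,\qquad \lambda_j=\lambda\ \text{ on }B_j,\qquad \lambda_j>\gamma_C\ \text{ on }S .$$

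Therefore h_j(y) = f(y/λ_j(y)) is defined on a neighborhood of B̄. Since f is nondecreasing along rays,

$$0\le h_j\le h\ \text{ on }B,\qquad h_j=h\ \text{ on }B_j. \tag{3.3}$$

The function h_j is smooth where it is positive. By Proposition 1 it is curved at all such points of B̄. Let G_j be given by Proposition 2 for h_j, K = B̄ and a = 1/j. Then G_j∘h_j is smooth near B̄ and convex on B̄.

Choose ε_j > 0 so that the Cʲ norms of ε_jG_j on [−j, j] and of ε_jG_j∘h_j on B̄ are at most 2⁻ʲ. Define

$$G=\sum\varepsilon_jG_j,\qquad g_0=\sum\varepsilon_j\,G_j\circ h_j,\qquad F=G\circ h .$$

Then G is a rescaling with G(0) = 0. The function g₀ is convex and continuous on B̄ and smooth on B. It has three further properties.

(a) We have 0 ≤ g₀ ≤ F on B, by (3.3).

(b) On B∖N, the function g₀ is positive and has positive definite Hessian. Indeed, for y ∈ B∖N and large j we have h_j(y) = h(y) > 1/j.

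(c) We have g₀ = F near every point of N. To see this, choose J so that the point lies in the interior of B_J. On int B_J ∩ {h < 1/J}, the terms G_j∘h_j and G_j∘h agree for j ≥ J by (3.3). For j < J they both vanish.

*Step 3: correction of the boundary values.* By (2.2), F has positive radial derivative outside N. Its radial limit

$$m(\theta)=\sup_{0\le s<1}F(s\theta)\in[0,\infty]$$

is lower semicontinuous on S. By (a), so is the nonnegative function m − g₀.

By (a) and (b), N is the zero set of g₀ in B. It is therefore convex and relatively closed, and it contains 0. Let N̄ be its closure. If θ ∈ N̄ ∩ S, then the whole radius [0, θ) lies in N, so m(θ) = g₀(θ) = 0.

We may thus apply Proposition 5 again, with K = N̄ and b = m − g₀. Call the resulting sum ŵ and put g = g₀ + ŵ. This function is smooth and convex on B, equals F near N, and has radial limits m. Outside N it is positive and has positive definite Hessian, and by convexity yᵀ∇g(y) ≥ g(y) > 0 there.

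*Step 4: matching.* For θ ∈ S, the set of s ∈ [0, 1) with sθ ∉ N is either empty or an interval (s_θ, 1). In the latter case, both s ↦ F(sθ) and s ↦ g(sθ) map this interval onto (0, m(θ)) with positive derivative.

Hence there is a unique bijection R of B that preserves each radius, fixes N pointwise and satisfies F∘R = g. Outside N, both R and R⁻¹ are smooth by the implicit function theorem. Near N both are the identity, because F = g there. Thus Φ = Ψ∘R is a smooth diffeomorphism of B onto C, and G∘f∘Φ = g. □

## 4. Convexification of functions without a minimum

If the infimum is not attained, no point lies in all the nonempty sets {f ≤ t}. We replace the rays from a minimizer by curves directed toward a moving center. To identify the space of these curves we use a known result.

**Theorem of Brown and Stallings** [21, Lemma 3]. *If every compact subset of a paracompact smooth manifold lies in an open subset diffeomorphic to Rᵐ, then the manifold is diffeomorphic to Rᵐ.*

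The theorem also holds for Cᵏ manifolds and Cᵏ diffeomorphisms, k ≥ 1. Indeed, every Cᵏ manifold has a compatible smooth structure, and smooth manifolds that are Cᵏ diffeomorphic are smoothly diffeomorphic [14, Chapter 2]. Below, R⁰ is understood to be a point.

**Proposition 7.** *Let f be pcx and Cᵏ on C, 1 ≤ k ≤ ∞, with f > 0 and inf f = 0. There are a Cᵏ map π: C → Rⁿ⁻¹ and a lower semicontinuous function m: Rⁿ⁻¹ → (0, ∞] such that (π, f) is a Cᵏ diffeomorphism of C onto {(ξ, t) : 0 < t < m(ξ)}.*

*Proof.* Inductively choose nonempty open convex sets K₁ ⊂ K₂ ⊂ …, with compact closures in C and with union C, together with points a_j and numbers s_j such that

$$f(a_j)<s_j<\min_{\bar K_j}f,\qquad a_j\in K_{j+1}.$$

Then s_{j+1} < f(a_j) < s_j, and s_j decreases to 0.

Choose a smooth path c: (0, ∞) → C as follows. On [s₁, ∞) let c = a₁. On [s_{j+1}, s_j] let c take values in the segment [a_j, a_{j+1}], with c = a_j near s_j and c = a_{j+1} on [s_{j+1}, f(a_j)]. By quasiconvexity, f(c(t)) < t for all t. Hence, by (1.1), the Cᵏ vector field

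$$V(x)=c(f(x))-x$$

satisfies Vᵀ∇f < 0 everywhere.

A trajectory of V satisfies

$$x(\tau)=e^{-\tau}x(0)+\int_0^\tau e^{\sigma-\tau}c(f(x(\sigma)))\,d\sigma .$$

Consequently, for τ ≥ 0,

$$x(\tau)\in\operatorname{conv}\{x(0),a_1,\dots,a_j\}\quad\text{as long as }f(x(\tau))\ge s_j. \tag{4.1}$$

This convex hull is a compact subset of C, and Vᵀ∇f is bounded away from zero on it. So every trajectory descends below every s_j. It follows that f maps each maximal orbit ξ bijectively onto an interval (0, m(ξ)).

Let L be the set of orbits, let π: C → L be the projection, and put L_t = {x : f(x) = t}. Each nonempty L_t is a Cᵏ hypersurface transversal to V. For 0 < s < t, following the orbits gives a Cᵏ diffeomorphism of L_t onto an open subset of L_s.

The sets π(L_t) = {m > t} increase to L as t decreases to 0. Identifying them with the L_t makes L a Cᵏ manifold of dimension n − 1. It is second countable because the π(L_{s_j}) cover it. It is Hausdorff because any two points lie in a common π(L_t). The sets {m > t} are open, so m is lower semicontinuous. By transversality, (π, f) is a Cᵏ diffeomorphism of C onto {(ξ, t) ∈ L × R : 0 < t < m(ξ)}.

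It remains to show that L is diffeomorphic to Rⁿ⁻¹. The open sets π(K_j) increase to L, so every compact subset of L lies in one of them. Fix j and consider

$$\omega:L_{s_j}\to S,\qquad \omega(x)=\frac{x-a_j}{\|x-a_j\|}.$$

By (1.1), a ray from a_j can meet the level s_j only with positive derivative, and hence at most once. Thus ω is a Cᵏ diffeomorphism onto an open subset of S.

This subset contains the set U of directions from a_j to the points of K_j, because f(a_j) < s_j and f > s_j on K_j. A hyperplane strictly separates a_j from K̄_j. Central projection from a_j identifies U with a nonempty open convex subset of that hyperplane. Hence D = ω⁻¹(U) is diffeomorphic to Rⁿ⁻¹.

The points a₁, …, a_{j−1} lie in K_j. By (4.1), an orbit starting in K_j therefore meets L_{s_j} at a point of conv(K_j ∪ {a_j}). Such a point belongs to D. Thus π(K_j) is contained in the open set π(D), which is diffeomorphic to Rⁿ⁻¹. The theorem of Brown and Stallings completes the proof. □

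**Proposition 8.** *Let f be pcx and Cᵏ on C, 1 ≤ k ≤ ∞, and suppose that its infimum is not attained. Put G(t) = t − inf f if the infimum is finite, and G(t) = eᵗ otherwise. There is a Cᵏ diffeomorphism Φ: B → C such that G∘f∘Φ is smooth and has positive definite Hessian everywhere.*

*Proof.* Apply Proposition 7 to the pcx function F = G∘f. Fix p ∈ S and identify Rⁿ⁻¹ with S∖{p} by stereographic projection. Setting m(p) = 0 makes m lower semicontinuous on S.

Let φ be smooth and convex, with φ = 0 on (−∞, 0] and φ′ > 0 on (0, ∞). Put

$$g_0(y)=\sum_j\varepsilon_j\,\varphi(\|y-p\|^2-1/j).$$

The function m has a positive lower bound on every compact subset of S∖{p}. We can therefore choose ε_j > 0 so that the j-th term is at most 2⁻ʲm on S and has Cʲ norm at most 2⁻ʲ on B̄. Then g₀ is convex and continuous on B̄, g₀(p) = 0, and g₀ ≤ m on S. On B it is smooth and positive, with positive definite Hessian.

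Let w be given by Proposition 5 for K = {p} and b = m − g₀, and put g = g₀ + w. For θ ∈ S∖{p}, consider s ↦ g(p + s(θ − p)) on [0, 1). This function is finite and convex, vanishes at 0, and is positive for s > 0. It therefore has positive derivative on (0, 1) and tends to 0 as s ↓ 0. By (3.2), it tends to m(θ) as s ↑ 1.

It follows that the map sending y = p + s(θ − p) to (θ, g(y)) is a smooth diffeomorphism of B onto {(θ, t) : θ ≠ p, 0 < t < m(θ)}. Let Φ be this map followed by (π, F)⁻¹. Then F∘Φ = g. □

We can now state the main result.

**Proposition 9.** *Let f be of class Cᵏ on an open convex set C ⊂ Rⁿ, 1 ≤ k ≤ ∞. The following statements are equivalent:*

(i) *f is pseudoconvex.*

(ii) *f is quasiconvex, and there are a Cᵏ diffeomorphism Φ: B → C and a rescaling G such that g = G∘f∘Φ is convex.*

*In (ii), g can be chosen smooth, with positive definite Hessian outside its set of minimizers.*

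*Proof.* Propositions 6 and 8 show that (i) implies (ii) and give the last assertion.

Suppose that (ii) holds. A stationary point of f corresponds to a stationary point of g, and is therefore a global minimizer. Let f(x′) < f(x). Then ∇f(x) ≠ 0. By quasiconvexity, (z − x)ᵀ∇f(x) ≤ 0 for all z near x′. Hence (x′ − x)ᵀ∇f(x) < 0. □

The implication from (ii) to (i) is the known observation that a differentiable quasiconvex function whose stationary points are minimizers is pcx [8].

For smooth pcx f, transporting the Euclidean metric by Φ shows that G∘f is geodesically convex for a flat, incomplete Riemannian metric on C. Thus the problem of finding a convexifying metric, discussed in [24], always has a solution for smooth pcx functions after rescaling.

The freedom to change variables does not make every function with a single stationary minimum convex.

**Example 1.** Let f(x) = x₁⁴ + 16x₁²x₂² + x₂⁴ on R². This function is coercive, increases along rays, and has the origin as its only stationary point.

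Suppose that G∘f∘Φ is convex for a rescaling G and a C¹ diffeomorphism Φ, and let Φ(y₀) = 0. Then the functions v ↦ s⁻⁴f(Φ(y₀ + sv)) are quasiconvex. As s ↓ 0 they converge to f(DΦ(y₀)v), so f would be quasiconvex. However, f(1, 0) = f(0, 1) = 1 and f(½, ½) = 9/8.

## 5. Convexification of analytic functions

For analytic functions, the series defining G in Proposition 3 can be replaced by a single formula. Its exponent depends neither on the function nor on the dimension.

**Proposition 10.** *Under the hypotheses of Proposition 3, suppose that*

$$\|\nabla f(x)\|\ge\mu f(x)\quad\text{on }X \tag{5.1}$$

*for some μ > 0. This holds whenever f is real analytic. Then, for each ε > 0 and all sufficiently large c, the function*

$$y\ \longmapsto\ \exp\!\left(-\,c\,\Big/\,f\Big(\frac{y}{1-\varepsilon\|y\|^2}\Big)^{3}\right),$$

*defined to be 0 where f∘Φ_ε vanishes, is convex on Y.*

*Proof.* By the gradient inequality of Łojasiewicz [19], near each zero of an analytic f we have ‖∇f‖ ≥ c₀|f|^ϑ for some c₀ > 0 and ϑ ∈ (0, 1). Where f > 0, the gradient is nonzero by (1.1). Compactness of X now gives (5.1).

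Let h = f∘Φ_ε, y ∈ Y, x = Φ_ε(y) and t = h(y) > 0. The positive constants below do not depend on y.

The function f is Lipschitz near 0, and t is bounded. So, for small c₁, the closed ball of radius c₁t about 0 lies in {f < t}. Applying (1.1) to x′ = c₁t∇f(x)/‖∇f(x)‖ gives

$$\kappa=x^T\nabla f(x)\ge c_1t\|\nabla f(x)\|\ge c_1\mu t^2 .$$

By (2.3), vᵀ∇²h(y)v ≥ c₂t²‖v‖² for all v orthogonal to ∇h(y). By (5.1), ‖∇h(y)‖ ≥ c₃t.

Let Λ bound ‖∇²h‖ on Y. Write an arbitrary vector as z = v + σ∇h/‖∇h‖, with v orthogonal to ∇h. Then

$$z^T\nabla^2h\,z\ \ge\ c_2t^2\|v\|^2-2\Lambda|\sigma|\|v\|-\Lambda\sigma^2\ \ge\ -\Big(\Lambda+\frac{\Lambda^2}{c_2t^2}\Big)\sigma^2\ \ge\ -\frac{c_4}{t^4}(z^T\nabla h)^2 .$$

Thus the extended Hessian of h is positive semidefinite with r = c₄t⁻⁴.

For G(t) = exp(−c/t³) we have G″/G′ = 3ct⁻⁴ − 4t⁻¹. When c is large, this exceeds c₄t⁻⁴ for all positive values t of h on Y. Extended by zero, G is smooth, and the Hessian of G∘h vanishes where h = 0. □

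This rescaling is flat at the minimum value, whereas the definition of T requires G′ > 0. The last example shows that exponential flatness cannot be avoided, even for polynomials. It also shows that the change of variables is needed.

**Example 2.** For β ≥ 2, let

$$f(x)=x_1^{12}+\beta x_1^6x_2^4+x_2^8 .$$

Writing partial derivatives of f as subscripts, the negative of its bordered determinant is

$$\Delta=f_{11}f_2^2-2f_{12}f_1f_2+f_{22}f_1^2=48\,x_1^4x_2^2\;p_\beta(x_1^6,x_2^4),$$

where

$$p_\beta(a,b)=36\beta a^4+(32\beta^2+168)a^3b+(248\beta-5\beta^3)a^2b^2+(34\beta^2+176)ab^3+40\beta b^4 .$$

The minimum of p_β on the segment a, b ≥ 0, a + b = 1 is positive for β = 2 and negative for large β. Fix the least β > 2 for which this minimum is zero.

Then Δ ≥ 0 everywhere. For t > 0 the level set {f = t} is a smooth simple closed curve of curvature Δ/‖∇f‖³ ≥ 0, so it bounds a convex set. The only stationary point is the minimizer 0. Hence f is pcx on R².

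The zeros of p_β on the segment are not endpoints. Moreover f(A_s x) = s²⁴f(x), where A_s = diag(s², s³). So there is a point z with positive coordinates such that f(z) = 1 and Δ(z) = 0. Put

$$H=\nabla^2f(z),\qquad v=(f_2(z),-f_1(z))^T,\qquad e=(2z_1,3z_2)^T .$$

Then vᵀHv = 0 and vᵀ∇f(z) = 0. Euler's identity 2x₁f₁ + 3x₂f₂ = 24f, and its derivative in the direction v, give

$$e^T\nabla f(z)=24,\qquad \nu:=e^THv=f_1(z)f_2(z)>0 .$$

Now let Φ be any C² diffeomorphism onto a neighborhood of 0. Let G be C² with G′ > 0 on an interval (0, δ), and put α = G″/G′. Suppose that G∘f∘Φ is convex near Φ⁻¹(0). By the chain rule there is a constant Λ ≥ 0, which is zero if Φ is affine, such that

$$w^T\nabla^2f(x)w+\Lambda\|\nabla f(x)\|\,\|w\|^2+\alpha(f(x))\,(w^T\nabla f(x))^2\ge0$$

for all small x ≠ 0 and all w.

Take x = A_s z and w = A_s(v − τe), with 0 ≤ τ ≤ 1 and s > 0 small. Then ‖∇f(x)‖ = O(s²¹) and ‖w‖² = O(s⁴). Dividing by t = s²⁴ gives

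$$-2\nu\tau+\tau^2\big(e^THe+576\,t\,\alpha(t)\big)+\Lambda's\ \ge\ 0, \tag{5.2}$$

where Λ′ is a fixed multiple of Λ.

If Λ′ = 0, then (5.2) fails for small τ. So no rescaling alone makes f convex near its minimum.

If Λ′ > 0, take τ = Λ′s/ν. This gives

$$e^THe+576\,t\,\alpha(t)\ge \frac{\nu^2}{\Lambda's},$$

so that α(t) ≥ c₁t^(−25/24) for small t. Integrating, we obtain

$$G'(t)\le c_2\exp(-c_3\,t^{-1/24})$$

with positive constants c₂ and c₃. In particular, no C² change of variables makes f, a positive power of f, or e^{rf} with r > 0 convex near the minimum.

To summarize the results for C² functions on C, let

- Q be the family of quasiconvex functions;
- E be the family of functions made convex by a C² diffeomorphism B → C and a rescaling;
- I be the family of functions whose stationary points are all global minimizers.

The chain of inclusions in [2] can then be continued as follows:

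$$T\ \subset\ H_c\ \subset\ P\ =\ Q\cap E\ \subset\ E\ \subset\ I .$$

The equality is Proposition 9. All the inclusions are strict in general. For the first two, see [2]. For the third, the function x₁² + (x₂ − x₁²)² is not quasiconvex, but a diffeomorphism of R² turns it into a convex quadratic, so it belongs to E. The last inclusion is strict by Example 1.
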